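\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\veps}{\varepsilon}

\title{Hierarchical Polynomial Bases on Arbitrary Domains:\\
Stable Deep RePU Networks of Optimal Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ChebNets of Tang, Li and Yu represent polynomials exactly by deep networks with rectified power units (RePU), with optimal size and good numerical stability. Their stability is tied to the cube. On other domains the Chebyshev basis is exponentially ill-conditioned, while known recurrences for orthogonal bases in several variables have superlinear cost. In this paper, we prove that optimal size and stability are compatible on general domains. On every bounded Lipschitz domain, the $N$-dimensional space of polynomials of degree $n$ has a hierarchical basis that is realized exactly by a RePU network with $\mathcal O(N)$ weights and depth $\mathcal O(\log n)$, and floating-point evaluation loses only $(\log n)^{\mathcal O(1)}$ bits. As an arithmetic scheme it costs asymptotically the same as Horner's rule. The result holds uniformly for all compact subsets of the cube if polynomials are measured on a small neighborhood of the set. On piecewise analytic domains we also obtain transforms between values and coefficients, in both directions, of nearly linear complexity. In the proof, an $L^2$ division theorem from complex analysis takes the place of the Chebyshev product formula.
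\end{abstract}

\noindent\textbf{Keywords:} Deep neural networks, Rectified power units, Hierarchical basis, Irregular domains, Stability, Fast transforms

\smallskip
\noindent\textbf{MSC Classification:} 65D15, 68T07, 41A10, 32U35

\section{Introduction}

Much of the approximation theory of deep neural networks rests on their ability to reproduce polynomials. Networks with rectified linear units do so approximately, which gives high order rates for smooth and analytic functions \cite{Yarotsky,OSZ,OS}. Networks with the rectified power units $\sigma_s(x)=\max(0,x)^s$, $s\ge2$, do so exactly \cite{Mhaskar,LTY}. An exact representation is useful in computation only if it survives rounding, and this depends on the polynomial basis built into the network.

Tang, Li and Yu \cite{TLY} addressed this issue by dividing a polynomial repeatedly by the Chebyshev polynomials $T_{2^j}$. The process expands it in a \emph{hierarchical basis}, whose members are products with one factor from each scale. The resulting networks, called ChebNets, have the following complexity.

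\begin{theorem}[\cite{TLY}]\label{thm:cheb}
A polynomial of total degree $n$ in $d$ variables is realized exactly by a $\sigma_2$ ChebNet with $d\lfloor\log_2n\rfloor+d$ hidden layers and $\mathcal O(N)$ nonzero weights, where $N=\binom{n+d}{d}$.
\end{theorem}

Their computations indicate that the condition number of the univariate hierarchical basis grows only linearly. Moreover, Chebyshev coefficients are available through the fast Fourier transform. So on the cube one has optimal size, stability and fast transforms together.

The situation is different on a compact set $K\subset[-1,1]^d$ that omits some point $x^*$ of the cube. The polynomial
\[
p(x)=\Big(1-\frac{|x-x^*|_2^2}{4d}\Big)^{\lfloor n/2\rfloor}
\]
is exponentially small on $K$ and equals $1$ at $x^*$. In any basis bounded by $1$ on the cube, its coefficients therefore have $\ell^1$ norm at least $e^{cn}\max_K|p|$. A number of bits proportional to $n$ is then lost to cancellation.

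For $d=1$ one can turn to Newton interpolation at Leja points \cite{Reichel}. For $d\ge2$ there are two main approaches that use global expansions. The first keeps a basis of the cube and regularizes \cite{AH,MH}. Its error bounds involve only approximants with moderate coefficients, so it does not give access to the whole polynomial space. The second orthogonalizes on $K$, by the Vandermonde with Arnoldi method \cite{BNT,ZN} or a Stieltjes procedure \cite{LN}. Evaluation at one point then takes $\mathcal O(N^2)$ operations, or $\mathcal O(N^{2-1/d})$ with a block three-term recurrence. We know of no earlier scheme for general domains that combines linear cost with a polylogarithmic loss of bits.

In this paper, we show that such a scheme exists. For a fixed bounded Lipschitz domain we construct a hierarchical basis with the following properties.
\begin{enumerate}
\item It is realized exactly by a $\sigma_2$ network with $\mathcal O(N)$ weights and depth $\mathcal O(\log n)$. Both orders are optimal. A polynomial is evaluated with $(1+o(1))N$ multiplications and as many additions, as in Horner's rule.
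\item Its condition number and the amplification of rounding errors are at most $\exp((\log n)^{\mathcal O(1)})$.
\item If the domain is piecewise analytic, then after adding $o(N)$ functions to the basis one can pass between coefficients and point values in $N(\log n)^{\mathcal O(1)}$ operations, to any polylogarithmic number of bits.
\end{enumerate}
The underlying result, Theorem \ref{thm:main}, makes no regularity assumption on $K$.

A general domain has no counterpart of the identity $2T_mT_k=T_{m+k}+T_{|m-k|}$. We instead find, at each scale, $d+1$ polynomials that jointly grow almost as fast as possible away from $K$, and divide by them using Skoda's theorem \cite{Skoda}. This use of Skoda's theorem is familiar from effective finite generation in complex geometry \cite{Siu,ChiLi}. Division alone multiplies the number of coefficients by a constant at each scale, which gives a superlinear size. We remove this redundancy by applying a result of Nenashev \cite{Nenashev} on generic forms to the $d+1$ divisors, regarded as new variables.

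Section 2 constructs the bases and networks. Section 3 treats smooth functions and fast transforms, and Section 4 gives a short summary. Two auxiliary lemmas are proved in the appendix.

\section{Construction of hierarchical networks}

We begin with notation. Let $P_n$ be the space of real polynomials of total degree at most $n$ in $d$ variables, and let $N=\dim P_n$. We write $|\cdot|$ for the maximum norm of a vector, $|\cdot|_2$ for its Euclidean norm, and $\|f\|_K=\max_K|f|$. In this section the positive constants $C,c$, which may change from line to line, and the symbols $\mathcal O$ and $o$ depend only on $d$ unless stated otherwise.

A $\sigma_2$ network is a map
\[
x_0=x,\qquad x_k=\sigma_2(A_kx_{k-1}+b_k)\quad(1\le k\le\Delta),\qquad
\Phi(x)=A_{\Delta+1}x_\Delta+b_{\Delta+1}.
\]
Its depth is $\Delta$, and its weights are the nonzero entries of the $A_k$ and $b_k$. As in \cite{LTY}, four neurons form a product:
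\begin{equation}\label{eq:prod}
4yz=\sigma_2(y+z)+\sigma_2(-y-z)-\sigma_2(y-z)-\sigma_2(z-y).
\end{equation}
Taking $z=1$ carries $y$ through one layer.

We use the standard model of floating-point arithmetic with unit roundoff $u$ \cite{Higham}. Every input, every stored constant and every operation has a relative error of at most $u$.

Fix a nonempty compact set $K\subset[-1,1]^d$ and $0<\delta\le1$, and put
\[
\|p\|_\delta=\max\{|p(z)|:\ z\in\C^d,\ |z-x|\le\delta\text{ for some }x\in K\}.
\]

\begin{theorem}\label{thm:main}
Let $n\ge3$ and $\kappa=\exp\big(C(\log n)^{3d+5}\log(n/\delta)\big)$. There is a basis $\varphi_1,\dots,\varphi_N$ of $P_n$ with the following properties.
\begin{enumerate}
\item[(i)] $\|\varphi_i\|_K\le1$, and every $p=\sum_ic_i\varphi_i$ satisfies $\sum_i|c_i|\le\kappa\|p\|_\delta$.
\item[(ii)] A $\sigma_2$ network of depth $\mathcal O(\log n)$ with $\mathcal O(N)$ weights outputs $(\varphi_1,\dots,\varphi_N)$ exactly. On $K$ all its hidden neurons take values in $[0,4]$. Every $p\in P_n$ is realized by changing only the output layer.
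\item[(iii)] All the $\varphi_i(x)$ are computed together with $(1+o(1))N$ arithmetic operations. Every $p\in P_n$ is evaluated with $(1+o(1))N$ multiplications and $(1+o(1))N$ additions.
\item[(iv)] If $u\le1/\kappa$, then for $x\in K$ both the network and the arithmetic scheme return $p(x)$ with error at most $\kappa u\|p\|_\delta$.
\end{enumerate}
For each fixed $\veps>0$ there is another basis for which the weight and operation counts are at most $C_\veps N^{1+\veps}$, while $\log\kappa=C_\veps\log n\log(n/\delta)$ suffices in (i) and $\log\kappa=C_\veps(\log n)^2\log(n/\delta)$ suffices in (iv). Here $C_\veps$ depends only on $d$ and $\veps$.
\end{theorem}

\begin{remark}\label{rmk:markov}
Call $K$ a \emph{Markov set} if there are $\mu,a\ge1$ with $\|\partial_ip\|_K\le\mu n^a\|p\|_K$ for all $i$, $n$ and $p\in P_n$. Sets with a uniform interior cone condition, in particular closures of bounded Lipschitz domains, are Markov sets with $a=2$, by the inequality for convex bodies \cite{Wilhelmsen}. Domains with uniformly polynomial cusps are Markov sets as well \cite{PP}. For $\delta=1/(\mu n^a)$, Taylor's formula gives
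\[
\|p\|_\delta\le e^d\|p\|_K\qquad(p\in P_n).
\]
So on a fixed Markov set Theorem \ref{thm:main} holds with $\|p\|_K$ in place of $\|p\|_\delta$ and with $\log\kappa=\mathcal O((\log n)^{3d+6})$.
\end{remark}

\subsection{Stable division on a compact set}

We need two classical results, quoted in their unweighted forms. In both, $\Omega\subset\C^k$ is a bounded pseudoconvex domain, and integrals are taken with respect to Lebesgue measure.

\begin{lemma}[Ohsawa and Takegoshi \cite{OT}]\label{lem:OT}
Let $E$ be a complex hyperplane. Every square integrable holomorphic function $f$ on $\Omega\cap E$ has a holomorphic extension $F$ to $\Omega$ with $\int_\Omega|F|^2\le C'\int_{\Omega\cap E}|f|^2$, where $C'$ depends only on an upper bound for the diameter of $\Omega$.
\end{lemma}

\begin{lemma}[Skoda \cite{Skoda}]\label{lem:skoda}
Let $g=(g_1,\dots,g_l)$ and $f$ be holomorphic on $\Omega$, let $q=\min(k,l-1)$, and let $\alpha>1$. If $I=\int_\Omega|f|^2|g|_2^{-2\alpha q-2}$ is finite, then $f=\sum_jg_jh_j$ with $h_j$ holomorphic on $\Omega$ and
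\[
\int_\Omega|h|_2^2\,|g|_2^{-2\alpha q}\le\frac{\alpha}{\alpha-1}\,I.
\]
\end{lemma}

We apply them to a domain in $\C^{d+1}$ that encodes the norm $\|\cdot\|_\delta$ in all degrees at once. Write $Z=(Z_0,Z')\in\C\times\C^d$. A \emph{form} is a homogeneous polynomial. A polynomial $p$ of degree at most $t$ corresponds to the form $P(Z)=Z_0^tp(Z'/Z_0)$ of degree $t$. For $x\in K$ define the norm
\[
|Z|_x=\max\big(|Z_0|,\ \delta^{-1}|Z'-Z_0x|\big)\le2|Z|/\delta,
\]
and let $\cB$ be the union of the closed unit balls of these norms. Each ball is a polydisc in the coordinates $(Z_0,Z'-Z_0x)$, so $|P|$ attains its maximum on it at a point with $|Z_0|=1$. Hence
\[
\|P\|:=\sup_{\cB}|P|=\|p\|_\delta .
\]
Siciak's homogeneous extremal function \cite{Siciak} is
\[
H(Z)=\sup\big\{|P(Z)|^{1/t}:\ P\text{ a complex form of degree }t\ge1,\ \|P\|\le1\big\}.
\]
For $\zeta\in\C$ and every form $P$ of degree $t$ it satisfies
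\begin{equation}\label{eq:H}
|P|\le\|P\|H^t,\qquad H(\zeta Z)=|\zeta|H(Z),\qquad H(\bar Z)=H(Z),\qquad
\tfrac12|Z|\le H(Z)\le\tfrac2\delta|Z|.
\end{equation}
The lower bound holds because the coordinate functions are at most $2$ in modulus on $\cB$. Put $\Omega=\{H<1\}$ and $S=\{H=1\}$, and let $\|\cdot\|_2$ be the norm of $L^2(\Omega)$.

\begin{lemma}\label{lem:H}
We have $|H(Z)-H(W)|\le2|Z-W|/\delta$, and $\Omega$ is a pseudoconvex domain contained in $\{|Z|<2\}$. Every form $P$ of degree $t\ge1$ satisfies
\begin{gather}
\|P\|\le C(t/\delta)^{d+1}\|P\|_2,\label{eq:nik}\\
|P(Z)-P(W)|\le C(t/\delta)\|P\|\,|Z-W|\qquad(Z,W\in S).\label{eq:lip}
\end{gather}
\end{lemma}

\begin{proof}
Let $Z\in S$, $W\in\C^{d+1}$ and $a=1+2|W|/\delta$. Since $\cB+W\subset a\cB$, the polynomial $Y\mapsto P(Y+W)$ is bounded by $a^t\|P\|$ on $\cB$. The set $\cB$ is invariant under $Y\mapsto e^{i\theta}Y$, so each of the $t+1$ homogeneous components of this polynomial obeys the same bound on $\cB$, and hence at $Z$. Thus $|P(Z+W)|\le(t+1)a^t\|P\|$. Applying this to high powers of $P$ removes the factor $t+1$, so $H(Z+W)\le a$. The Lipschitz bound follows by homogeneity.

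Now $H$ is continuous and is a supremum of plurisubharmonic functions, so it is plurisubharmonic. Its sublevel set $\Omega$ is therefore pseudoconvex, and it is star-shaped.

If $H(Z)\le1$, the open polydisc of radius $\delta/(2t)$ about $Z$ lies in $(1+1/t)\Omega$. The mean value inequality and homogeneity give
\[
|P(Z)|^2\le C(t/\delta)^{2d+2}(1+1/t)^{2t+2d+2}\|P\|_2^2 .
\]
As $H\le1$ on $\cB$, this proves \eqref{eq:nik}. On the same polydisc $|P|\le e\|P\|$, so the Schwarz lemma gives \eqref{eq:lip} when $|Z-W|<\delta/(2t)$. Otherwise \eqref{eq:lip} follows from $|P|\le\|P\|$ on $S$.
\end{proof}

If $F$ is holomorphic on $\Omega$, the part of degree $t$ of its Taylor series at $0$ satisfies
\begin{equation}\label{eq:comp}
F_t(Z)=\frac1{2\pi}\int_0^{2\pi}F(e^{i\theta}Z)e^{-it\theta}\,d\theta,
\qquad\text{and so}\qquad\|F_t\|_2\le\|F\|_2 .
\end{equation}

The next lemma provides the divisors that replace the Chebyshev polynomial $T_m$. It is essential later that there are exactly $d+1$ of them.

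\begin{lemma}\label{lem:gen}
For every even $m\ge2$ there are real forms $g_0,\dots,g_d$ of degree $m$ with $\|g_j\|\le1$ and
\[
\max_j|g_j(Z)|\ge(\delta/m)^{C}H(Z)^m\qquad(Z\in\C^{d+1}).
\]
\end{lemma}

\begin{proof}
Let $k=m/2$. We proceed in three steps.

(1) Fix $Z\in S$. The line $\C Z$ meets $\Omega$ in the disc $\{\zeta Z:|\zeta|<1\}$. Extend the function $\zeta Z\mapsto\zeta^k$ to $\Omega$ by applying Lemma \ref{lem:OT} $d$ times along a flag of linear subspaces. By \eqref{eq:comp}, the part of degree $k$ of the extension is a form $Q$ with $Q(Z)=1$ and $\|Q\|_2\le C$. Let $(e_i)$ be an orthonormal basis in $L^2(\Omega)$ of the forms of degree $k$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:berg}
\sum_i|e_i(Z)|^2\ge c\qquad(Z\in S).
\end{equation}

(2) Let $h_j=\sum_i\xi_{ji}e_i$ for $0\le j\le d$, where the $\xi_{ji}$ are independent standard complex Gaussian variables. There are at most $(k+1)^d$ indices $i$. By Markov's inequality and \eqref{eq:nik}, with probability at least $3/4$,
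\begin{equation}\label{eq:R}
\max_j\|h_j\|\le R:=C(m/\delta)^{2d+1}.
\end{equation}
Define $\tau(Z)=\max_j\min(|h_j(Z)|,|h_j(\bar Z)|)$. This function is invariant under $Z\mapsto e^{i\theta}Z$. When \eqref{eq:R} holds, it is Lipschitz on $S$ with constant $C_1mR/\delta$, by \eqref{eq:lip}. For fixed $Z\in S$ and $0<\veps<1$, independence of the $h_j$ and \eqref{eq:berg} give
\[
\Pr\big(\tau(Z)\le2\veps\big)\le C\veps^{2d+2}.
\]

(3) Up to a unimodular factor, each point of $S$ is $Y/H(Y)$, where $|Y|=1$ and one coordinate of $Y$ equals $1$. These $Y$ fill $d+1$ polydiscs of real dimension $2d$, on which $Y\mapsto Y/H(Y)$ is Lipschitz with constant $10/\delta$. Hence, for $0<\eta<1$, the set $S$ has an $\eta$-net modulo unimodular factors with at most $C(\delta\eta)^{-2d}$ points.

Take $\eta=\veps\delta/(C_1mR)$. The probability that $\tau\le2\veps$ at some point of the net is at most $C\veps^2(mR/\delta^2)^{2d}$. This is at most $1/2$ for $\veps=c(\delta^2/(mR))^d$. So for some choice of the $h_j$, both \eqref{eq:R} holds and $\tau\ge\veps$ on $S$. The forms
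\[
g_j(Z)=R^{-2}\,h_j(Z)\,\overline{h_j(\bar Z)}
\]
have real coefficients and norm at most $1$, and $\max_j|g_j|\ge(\veps/R)^2\ge(\delta/m)^C$ on $S$. Homogeneity completes the proof.
\end{proof}

From now on $g_j$ also denotes the polynomial $g_j(1,x)\in P_m$.

\begin{proposition}\label{prop:div}
If $t\ge(d+2)m$, every $p\in P_t$ can be written as
\[
p=\sum_{j=0}^dg_jq_j,\qquad q_j\in P_{t-m},\qquad\sum_j\|q_j\|_\delta\le(t/\delta)^C\|p\|_\delta .
\]
\end{proposition}

\begin{proof}
Let $P$ be the form of degree $t$ corresponding to $p$, and let $\gamma=(\delta/m)^C$ be the constant of Lemma \ref{lem:gen}. On $\Omega\setminus\{0\}$,
\[
|P|\,|g|_2^{-(d+2)}\le\gamma^{-(d+2)}\|P\|H^{t-(d+2)m}\le\gamma^{-(d+2)}\|P\|.
\]
Apply Lemma \ref{lem:skoda} with $q=d$ and $\alpha=(d+1)/d$. The volume of $\Omega$ is at most $C$, and $|g|_2^2\le d+1$ on $\Omega$. We obtain $P=\sum_jg_jh_j$ with $\|h_j\|_2\le C\gamma^{-(d+2)}\|P\|$.

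Let $Q_j$ be the part of degree $t-m$ of $h_j$. Comparing terms of degree $t$ gives $P=\sum_jg_jQ_j$. By \eqref{eq:comp} and \eqref{eq:nik}, $\sum_j\|Q_j\|\le(t/\delta)^C\|P\|$. Finally replace $Q_j(Z)$ by $\frac12\big(Q_j(Z)+\overline{Q_j(\bar Z)}\big)$. This makes the coefficients real, preserves the identity and does not increase the norm. Setting $Z_0=1$ gives the $q_j$.
\end{proof}

\subsection{Division with almost no redundancy}

The quotients in Proposition \ref{prop:div} have more coefficients in total than $p$. To correct this we group many divisions together, using the following algebraic fact. It is a quantitative form of a result of Nenashev \cite{Nenashev}, and a proof is given in the appendix. For a form $F$, let $|F|_1$ be the sum of the absolute values of its coefficients.

\begin{lemma}\label{lem:forms}
For an integer $D\ge2$ put
\[
M=D^3,\qquad r=(D^2+1)^d+(D+1)^d,\qquad v=\binom{M+D+d}{d}.
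\]
There are real forms $F_1,\dots,F_r$ of degree $M$ in $y=(y_0,\dots,y_d)$, with $|F_j|_1\le1$, such that every monomial $y^\nu$ of degree $M+D$ can be written as
\[
y^\nu=\sum_{j=1}^rF_jR_{j\nu},\qquad\sum_j|R_{j\nu}|_1\le v^{2v+3},
\]
with real forms $R_{j\nu}$ of degree $D$.
\end{lemma}

\begin{proposition}\label{prop:level}
Let $G_j=F_j(g_0,\dots,g_d)\in P_{Mm}$. Then $\|G_j\|_\delta\le1$. If $(M+D+d+1)m\le t\le n$, every $p\in P_t$ can be written as
\[
p=\sum_{j=1}^rG_jq_j,\qquad q_j\in P_{t-Mm},\qquad\sum_j\|q_j\|_\delta\le A\|p\|_\delta,
\]
where $A=v^{2v+3}(n/\delta)^{CM}$.
\end{proposition}

\begin{proof}
The norm $\|\cdot\|_\delta$ is submultiplicative, so $\|F(g)\|_\delta\le|F|_1$ for every form $F$. In particular $\|G_j\|_\delta\le1$. Since $t-(M+D-1)m\ge(d+2)m$, we can apply Proposition \ref{prop:div} $M+D$ times in succession. Summing over the monomials of degree $M+D$, this gives
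\[
p=\sum_\nu g^\nu p_\nu,\qquad p_\nu\in P_{t-(M+D)m},\qquad\sum_\nu\|p_\nu\|_\delta\le(n/\delta)^{CM}\|p\|_\delta .
\]
Take $q_j=\sum_\nu R_{j\nu}(g)\,p_\nu$.
\end{proof}

When $m$ is nearly as large as allowed, the degree drops by a factor of about $D^2$, and there are about $D^{2d}$ quotients. So the total number of coefficients is almost unchanged.

\subsection{The hierarchical basis and its network}

Let $D\ge D_0$, where $D_0$ is a large constant depending on $d$, and let $n\ge M^2$. Put $M'=M+D+d+3$. Start from $k=n$. As long as $k\ge M^2$, set $m=2\lfloor k/(2M')\rfloor$ and replace $k$ by $k-Mm$. Numbering the degrees from the bottom, we obtain
\[
n_0<M^2\le n_1<\dots<n_L=n,\qquad n_{\ell-1}=n_\ell-Mm_\ell,\qquad\frac{n_\ell}{M'}-2<m_\ell\le\frac{n_\ell}{M'} .
\]
Since $2M\le2n_\ell/M$ and $M'\le2M$, these relations imply
\begin{equation}\label{eq:deg}
\frac{n_\ell}{2D^2}\le n_{\ell-1}\le\Big(1+\frac{d+5}{D}\Big)\frac{n_\ell}{D^2},\qquad
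\frac{n_\ell}{4M}\le m_\ell\le n_{\ell-1}.
\end{equation}
In particular, $L\le\log n/\log D$, and $m_{\ell-1}\le m_\ell/3$ for $\ell\ge2$.

Let $g_{\ell,j}$ and $G_{\ell,j}$ be the polynomials constructed above for $m=m_\ell$. The \emph{hierarchical system} of level $\ell$ is the family
\begin{equation}\label{eq:system}
\cF_\ell=\big(x^\beta\,G_{1,j_1}(x)\cdots G_{\ell,j_\ell}(x)\big),\qquad
\beta_1+\dots+\beta_d\le n_0,\quad1\le j_1,\dots,j_\ell\le r.
\end{equation}
It has $N_\ell=N_0r^\ell$ members, where $N_0=\dim P_{n_0}$. They lie in $P_{n_\ell}$ and are bounded by $1$ on $K$.

\begin{proposition}\label{prop:system}
Every $p\in P_{n_\ell}$ is a linear combination of $\cF_\ell$ whose coefficients have $\ell^1$ norm at most $\kappa_0\|p\|_\delta$, where $\kappa_0=N_0(2/\delta)^{n_0}A^L$. Moreover,
\begin{equation}\label{eq:counts}
\log\kappa_0\le CD^{3d+3}\log n\log(n/\delta),\qquad N_L\le N\exp\Big(\frac{C\log n}{D\log D}\Big).
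\end{equation}
\end{proposition}

\begin{proof}
For $\ell=0$, expand $p$ about a point $x^0\in K$. By Cauchy's estimate the coefficient of $(x-x^0)^\beta$ is at most $\delta^{-n_0}\|p\|_\delta$ in modulus. The monomial coefficients of $(x-x^0)^\beta$ have $\ell^1$ norm at most $2^{n_0}$. This gives the constant $N_0(2/\delta)^{n_0}$. Each further level multiplies it by $A$, by Proposition \ref{prop:level} with $t=n_\ell$. The first bound in \eqref{eq:counts} follows from $n_0<D^6$, $v\le CD^{3d}$ and $L\log D\le\log n$.

For the second bound, note that $r\le(1+C/D)D^{2d}$, so \eqref{eq:deg} gives $r\,n_{\ell-1}^d\le(1+C/D)n_\ell^d$. Also $n_0\ge D^4/2$, so $N_0\le(1+C/D)n_0^d/d!$. Therefore
\[
N_L\le(1+C/D)^{L+1}n^d/d!\le e^{CL/D}N.\qedhere
\]
\end{proof}

The last ingredient is an elementary bound for rounding errors. Consider a directed acyclic graph whose gates are affine combinations of at most $J$ terms, products of two values, or applications of $\sigma_2$.

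\begin{lemma}\label{lem:round}
Suppose the graph has depth $\Delta$ and $B\ge2$. Suppose the coefficients of each affine gate have $\ell^1$ norm at most $B$, and at the input $x$ all exact values have modulus at most $B$. Put $u'=2(J+1)u$. If $(6B)^{\Delta+1}u'\le1$, then every computed value has error at most $(6B)^{\Delta+1}u'$.
\end{lemma}

\begin{proof}
A computed affine gate equals the exact gate with coefficients perturbed by relative amounts at most $u'$ \cite[Section 3.1]{Higham}. Let $E_j$ be the largest error at depth at most $j$, so $E_0\le Bu'$. If $E_j\le1$, each of the three types of gate gives
\[
E_{j+1}\le(2B+1)E_j+(B+1)^2u'\le3BE_j+3B^2u'.
\]
By induction $E_j\le(6B)^{j+1}u'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For bounded $n$ the monomial basis suffices, by the case $\ell=0$ above and Lemma \ref{lem:round}. For large $n$ we argue in five steps.

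(1) \emph{The basis.} The family $\cF_L$ spans $P_n$. Choose $N$ members whose coordinate determinant, in any fixed basis, has maximal modulus. They form a basis. By Cramer's rule, every member of $\cF_L$ has coordinates of modulus at most $1$ in it. So (i) holds with the constant $N\kappa_0$.

(2) \emph{The arithmetic scheme.} The monomials in $\cF_0$ take $\mathcal O(\log D)$ rounds of pairwise products. Given the values of $\cF_{\ell-1}$, stage $\ell$ computes the following.
\begin{itemize}
\item[(a)] The $d+1$ values $g_{\ell,j}(x)$. Since $m_\ell\le n_{\ell-1}$, these are linear combinations of $\cF_{\ell-1}$ with coefficients of $\ell^1$ norm at most $\kappa_0$.
\item[(b)] All monomials of degree at most $M$ in these values, in $\mathcal O(\log D)$ rounds of products, and then their linear combinations $G_{\ell,j}(x)$. This takes at most $D^C$ operations.
\item[(c)] The $N_\ell$ products that make up $\cF_\ell$.
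\end{itemize}
The total number of operations is at most $N_L+\mathcal O(N_L/r+LD^C)$. To evaluate a given $p$, omit (c) in the last stage and use
\[
p=\sum_{j=1}^rG_{L,j}\sum_{\varphi\in\cF_{L-1}}c_{j,\varphi}\,\varphi .
\]
The same count then bounds both the number of multiplications and the number of additions.

(3) \emph{The network.} Realize each product by \eqref{eq:prod}. Pass the result of each linear combination in (a) and (b) through one identity layer before it is used. A combination of $J$ terms then costs $\mathcal O(J)$ weights, however often it is used.

During (a) and (b) we also carry $\cF_{\ell-1}$ through $\mathcal O(\log D)$ layers. This costs $\mathcal O(N_{\ell-1}\log D)=\mathcal O(N_\ell)$ weights. Altogether there are $\mathcal O(N_L+LD^C)$ weights and $\mathcal O(L\log D)=\mathcal O(\log n)$ layers. On $K$, every argument $y,z$ of \eqref{eq:prod} lies in $[-1,1]$, so every neuron lies in $[0,4]$.

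(4) \emph{Rounding.} By scaling we may assume $\|p\|_\delta=1$. Both computations then satisfy the hypotheses of Lemma \ref{lem:round} with $B=CN\kappa_0$, $\Delta=\mathcal O(\log n)$ and $J\le n^C$. So (iv) holds with the constant $(N\kappa_0)^{C\log n}$.

(5) \emph{The choice of $D$.} For $D=\lceil\log n\rceil$, \eqref{eq:counts} gives
\[
N_L\le\Big(1+\frac{C}{\log\log n}\Big)N,\qquad\log\kappa_0\le C(\log n)^{3d+4}\log(n/\delta).
\]
Also $r\to\infty$ and $LD^C=o(N)$. This proves (i)--(iv). If instead $D$ is a sufficiently large constant depending on $d$ and $\veps$, then $N_L\le N^{1+\veps}$ and $\log\kappa_0\le C_\veps\log n\log(n/\delta)$. This proves the last assertion.
\end{proof}

\begin{remark}
If $K$ has interior points, the orders in (ii) cannot be improved even in exact arithmetic. On some open subset of $K$ a given network has a constant activation pattern. There it is a polynomial of degree at most $2^\Delta$ whose coefficients depend polynomially on the weights. So degree $n$ requires $\Delta\ge\log_2n$. There are countably many architectures and patterns, so the polynomials realized with fewer than $N$ weights form a null set in $P_n$.
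\end{remark}

\section{Approximating smooth functions on general domains}

In this section constants may also depend on $K$. Write $E_n(f)=\min_{p\in P_n}\|f-p\|_K$.

Let $K$ be a Markov set and $f\in C(K)$. By Theorem \ref{thm:main} and Remark \ref{rmk:markov}, there is a network $\Phi$ with $\mathcal O(n^d)$ weights whose floating-point output $\widehat\Phi$ satisfies
\[
\sup_K|f-\widehat\Phi|\le E_n(f)+u\,e^{(\log n)^C}\|f\|_K
\]
whenever $u\le e^{-(\log n)^C}$. If $f$ is analytic near $K$, then $E_n(f)$ decays geometrically \cite{Siciak}. Accuracy $\veps$ then needs $\mathcal O((\log\frac1\veps)^d)$ weights and only $\log_2\frac1\veps+(\log\log\frac1\veps)^{\mathcal O(1)}$ bits of precision, with constants depending on $f$. No analytic extension of $f$ to the cube is required.

It remains to find the output weights quickly from samples of $f$. We call $K$ \emph{piecewise analytic} if it is a finite union of sets $\Psi_i([-1,1]^d)$, possibly overlapping, where each $\Psi_i$ is real analytic near the cube and bi-Lipschitz on it. Examples are finite unions of full-dimensional simplices and compact domains with smooth analytic boundary. Such sets satisfy a uniform interior cone condition. We take $\delta=cn^{-2}$ as in Remark \ref{rmk:markov} and $D=\lceil\log n\rceil$. We use the full system $\cF_L=(\varphi_i)_{i\le N_L}$, which has $(1+o(1))N$ members and is computed by the same hidden layers.

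\begin{theorem}\label{thm:fast}
Let $K$ be piecewise analytic and $n$ sufficiently large. There are a set $X\subset K$ of $\mathcal O(N)$ points and an integer $t\ge(1-3(\log n)^{-3})n$ with the following property. For every $b\ge1$ there are matrices $\mathsf S$ and $\mathsf A$, each a product of $\mathcal O(\log n)$ factors with at most $Nb^d(\log n)^C$ nonzero entries in total, such that
\begin{gather}
\max_{x\in X}\Big|(\mathsf Sc)_x-\sum_ic_i\varphi_i(x)\Big|\le2^{-b}|c|\qquad(c\in\R^{N_L}),\label{eq:synth}\\
\Big\|f-\sum_i(\mathsf Af|_X)_i\,\varphi_i\Big\|_K\le e^{(\log n)^C}E_t(f)+2^{-b}\|f\|_K\qquad(f\in C(K)).\label{eq:anal}
\end{gather}
Both bounds remain true when the factors are applied in floating-point arithmetic with $b+(\log n)^C$ bits.
\end{theorem}

The proof uses norming grids in the sense of \cite{CL}; see \cite{PV} for their behavior under analytic maps. We also need the grids to contain few close pairs. The following lemma is proved in the appendix.

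\begin{lemma}\label{lem:grid}
There are sets $X_0\subset\dots\subset X_L\subset K$ with $\#X_\ell\le Cn_\ell^d$ such that
\begin{enumerate}
\item[(a)] $\|p\|_K\le C\max_{X_\ell}|p|$ for all $p\in P_{2n_\ell}$;
\item[(b)] for $\rho\ge1/n_\ell$, at most $C(n_\ell^2\rho\log n)^d$ pairs $x,y\in X_\ell$ satisfy $|x-y|_2\le\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:fast}]
We take $X=X_L$. The factorizations have the multilevel shape of butterfly algorithms \cite{MB}. We first construct exact factors and then make them sparse.

(1) \emph{A local reproducing formula.} Let $0<\eta<1$, to be chosen later. Put
\[
\rho_\ell=\frac{4\sqrt d\,\log_2(2/\eta)}{m_\ell},\qquad
\psi_\ell(z)=\frac{T_{m_\ell/2}\big(1+(\rho_\ell^2-|z|_2^2)/(4d)\big)}{T_{m_\ell/2}\big(1+\rho_\ell^2/(4d)\big)} .
\]
Then $\psi_\ell\in P_{m_\ell}$, $\psi_\ell(0)=1$, and $|\psi_\ell(x-y)|\le1$ for $x,y\in K$. For $0\le a\le1$ we have $T_k(1+a^2)\ge\frac12(1+a)^k\ge2^{ak-1}$. Hence
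\begin{equation}\label{eq:decay}
|\psi_\ell(x-y)|\le\eta\qquad\text{if }x,y\in K\text{ and }|x-y|_2>\rho_\ell .
\end{equation}

Let $h+m_\ell\le2n_k$. Choose points of $X_k$ that maximize the modulus of the Vandermonde determinant of $P_{h+m_\ell}$. Let $\lambda_y\in P_{h+m_\ell}$ be their Lagrange polynomials, and put $\lambda_y=0$ for the other $y\in X_k$. Then $|\lambda_y|\le1$ on $X_k$, so $\|\lambda_y\|_K\le C$. For $p\in P_h$, interpolate the polynomial $y\mapsto p(y)\psi_\ell(x-y)$ and evaluate at $y=x$. This gives
\begin{equation}\label{eq:repr}
p(x)=\sum_{y\in X_k}p(y)\lambda_y(x)\psi_\ell(x-y).
\end{equation}

(2) \emph{From coefficients to values.} At level $0$, evaluate $r^L$ polynomials of degree at most $n_0$ on $X_0$ directly. At level $\ell\ge1$ there are $r^{L-\ell}$ polynomials of the form $\sum_jG_{\ell,j}q_j$, where each $q_j\in P_{n_{\ell-1}}$ is known on $X_{\ell-1}$. Use \eqref{eq:repr} with $k=\ell-1$ and $h=n_{\ell-1}$. The values of each sum on $X_\ell$ are then obtained from the matrix with entries
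\[
G_{\ell,j}(x)\lambda_y(x)\psi_\ell(x-y),\qquad x\in X_\ell,\quad y\in X_{\ell-1},\quad1\le j\le r .
\]
The product of the resulting $L+1$ block diagonal matrices maps $c$ exactly to the values of $\sum_ic_i\varphi_i$ on $X$.

(3) \emph{From values to coefficients.} Put $t_\ell=n_\ell-2(m_1+\dots+m_\ell)$ and $t=t_L$. For $\ell\ge1$ we have $t_\ell\ge n_\ell-3m_\ell$, so $t\ge(1-3/M)n$. Use \eqref{eq:repr} with $k=\ell$ and $h=t_\ell$. Since
\[
(M+D+d+1)m_\ell\le n_\ell-2m_\ell\le t_\ell+m_\ell\le n,
\]
Proposition \ref{prop:level} and Remark \ref{rmk:markov} give
\[
\lambda_y=\sum_jG_{\ell,j}\,q_{y,j},\qquad q_{y,j}\in P_{t_{\ell-1}-m_\ell},\qquad\|q_{y,j}\|_K\le CA.
\]
Thus every $p\in P_{t_\ell}$ satisfies
\[
p=\sum_jG_{\ell,j}\,p_j,\qquad p_j(x)=\sum_{y\in X_\ell}p(y)\,q_{y,j}(x)\psi_\ell(x-y)\in P_{t_{\ell-1}} .
\]
The matrix with entries $q_{y,j}(x)\psi_\ell(x-y)$ maps the values of $p$ on $X_\ell$ to those of all the $p_j$ on $X_{\ell-1}$. We repeat this down to level $0$, where interpolation gives the monomial coefficients. The product of these $L+1$ block diagonal matrices maps the values of each $p\in P_t$ to coefficients of an exact expansion of $p$ in $\cF_L$.

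(4) \emph{Truncation.} Since $\cF_\ell$ spans $P_{n_\ell}$, we have
\begin{equation}\label{eq:blocks}
r^{L-\ell}n_\ell^d\le Cr^{L-\ell}N_\ell\le CN .
\end{equation}
So each factor has $\mathcal O(N)$ rows and columns. Its entries are at most $C\kappa_0$ in modulus, and its norm on $\ell^\infty$ is at most $B=CN\kappa_0$. This bound does not depend on $\eta$.

In each factor of level $\ell\ge1$, delete the entries with $|x-y|_2>\rho_\ell$. Call the two resulting products $\mathsf S$ and $\mathsf A$. By \eqref{eq:decay}, each factor changes in norm by at most $B\eta$, and each product by at most $(L+1)B^{L+1}\eta$. Choose $\eta$ so that
\[
N_L(L+1)B^{L+1}\eta=2^{-b-1}.
\]
Then \eqref{eq:synth} holds with $2^{-b-1}$ in place of $2^{-b}$. Comparing $f$ with its best approximation in $P_t$ bounds the left side of \eqref{eq:anal} by
\[
(1+N_LB^{L+1})E_t(f)+2^{-b-1}\|f\|_K .
\]
By Lemma \ref{lem:round}, with depth $L+1$ and bound $B^{L+1}$, rounding errors fit into the remaining $2^{-b-1}$ when $b+(\log n)^C$ bits are used.

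Finally, $\log(2/\eta)\le b+(\log n)^C$, so $1\le n_\ell\rho_\ell\le b(\log n)^C$ by \eqref{eq:deg}. By Lemma \ref{lem:grid}(b) and \eqref{eq:blocks}, a factor of level $\ell\ge1$ has at most
\[
Cr^{L-\ell+1}(n_\ell^2\rho_\ell\log n)^d\le Nb^d(\log n)^C
\]
nonzero entries. A factor of level $0$ has $r^L$ blocks with at most $(\log n)^C$ entries each. Summing over the levels completes the proof.
\end{proof}

\begin{remark}
The hidden weights depend only on $K$ and $n$, and the sparse factors only on $K$, $n$ and $b$. They are prepared once and then serve for every $f$. Our operation counts do not include this preparation.
\end{remark}

\section{Conclusion}

The hierarchical structure behind ChebNets is not special to the cube. Every compact set carries a hierarchical polynomial basis, and on Markov sets it gives exact RePU networks of optimal size and depth that lose only polylogarithmically many bits. On piecewise analytic domains it also gives fast transforms in both directions. The bounds are asymptotic and their constants are large, so we make no claim about performance at moderate degrees. Two questions remain open: whether linear size is compatible with a condition number polynomial in $n$ on every Lipschitz domain, and whether the preparation can be done in nearly linear time.

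\appendix
\section{Proofs of the auxiliary lemmas}

\begin{proof}[Proof of Lemma \ref{lem:forms}]
The first two steps follow the idea of \cite{Nenashev}. Let $V_k$ be the space of complex forms of degree $k$ in $d+1$ variables. Then $\dim V_{M+D}=v$, and we put $w=\dim V_D$. Note that
\[
w\le(D+1)^d,\qquad\frac vw=\prod_{i=1}^d\frac{M+D+i}{D+i}\le(D^2+1)^d,
\]
so $r\ge v/w+w$.

For $F_1,\dots,F_i\in V_M$ let $U(F_1,\dots,F_i)=\sum_jF_jV_D$, and let $u_i$ be the largest possible dimension of this space. Call a tuple \emph{generic} if each of its subtuples attains the largest possible dimension. The generic tuples of a given length form a nonempty Zariski open set. For a generic tuple $(F,F_1,\dots,F_i)$,
\[
\dim\big(FV_D\cap U(F_1,\dots,F_i)\big)=w+u_i-u_{i+1}=:a_i .
\]
Hence $0=a_0\le a_1\le\dots\le w$.

(1) \emph{If $a_i=a_{i+1}>0$, then $u_i=v$.} Take a generic tuple $(F,F_1,\dots,F_i,F_1',\dots,F_i')$. Consider two $i$-element subsets of the last $2i$ forms that differ by one exchange. Their spaces $U$ meet $FV_D$ in subspaces of dimension $a_i$. Both lie in the corresponding intersection for the union of the two subsets, which has dimension $a_{i+1}=a_i$. So they coincide. After $i$ exchanges we find that the nonzero space
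\[
W=FV_D\cap U(F_1,\dots,F_i)
\]
is contained in $U(F_1',\dots,F_i')$.

With $F,F_1,\dots,F_i$ fixed, this holds for a dense set of tuples $F'$. Among the tuples with $\dim U(F')=u_i$, the inclusion $W\subset U(F')$ is a closed condition, so it holds for all of them. The intersection of all these spaces $U(F')$ is therefore nonzero. It is invariant under $GL_{d+1}(\C)$, which acts irreducibly on $V_{M+D}$. So it equals $V_{M+D}$, and $u_i=v$.

(2) \emph{We have $u_r=v$.} Let $i_0=\lfloor v/w\rfloor$. Then $a_{i_0}\ge1$, since otherwise $u_{i_0+1}=(i_0+1)w>v$. If $u_r<v$, step (1) gives $a_{i+1}>a_i$ for $i_0\le i\le r$. Hence $a_{i_0+w}>w$, a contradiction.

(3) \emph{The coefficient bounds.} In monomial bases, the map $(R_j)\mapsto\sum_jF_jR_j$ from $V_D^r$ to $V_{M+D}$ has a $v\times v$ minor that is a nonzero polynomial of degree $v$ in the coefficients of the $F_j$. So this minor is nonzero for some choice of coefficients in $\{0,1,\dots,v\}$. The corresponding submatrix has integer entries between $0$ and $v$. By Cramer's rule, the entries of its inverse are at most $v^{2v}$ in modulus. This gives real solutions with $\sum_j|R_{j\nu}|_1\le v^{2v+1}$, while $|F_j|_1\le v^2$. Divide each $F_j$ by $v^2$ and multiply each $R_{j\nu}$ by $v^2$.
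\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:grid}]
Let $T$ be the least power of two with $T\ge C_2n_\ell$, where $C_2$ is a large constant. Put $\Gamma_T=\{\cos(j\pi/T):0\le j\le T\}$ and $X_\ell=\bigcup_i\Psi_i(\Gamma_T^d)$. These sets are nested and have the stated size.

(a) Let $p\in P_{2n_\ell}$. Since $K$ contains a cube, the Bernstein--Walsh inequality bounds $p\circ\Psi_i$ by $C^{n_\ell}\|p\|_K$ on a fixed Bernstein polyellipse. Truncate its Chebyshev series at degree $T/2$ in each variable. For large $C_2$, the error on $[-1,1]^d$ is at most $2^{-d-2}\|p\|_K$. A univariate polynomial of degree at most $T/2$ is bounded on $[-1,1]$ by $\sqrt2$ times its maximum modulus on $\Gamma_T$ \cite{EZ}. Applying this in each variable gives
\[
\|p\|_K\le2^{d/2}\max_{X_\ell}|p|+\tfrac12\|p\|_K .
\]

(b) For $0\le i,j\le T$,
\[
\Big|\cos\frac{i\pi}T-\cos\frac{j\pi}T\Big|\ge\frac{2|i-j|\min(i+j,\,2T-i-j)}{T^2}.
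\]
Summing over the values of $i+j$ shows that at most $C(T+\rho T^2\log T)$ pairs in $\Gamma_T$ are within distance $\rho$. Taking products and using the bi-Lipschitz property proves (b) for pairs in a single grid $\Psi_i(\Gamma_T^d)$.

For the union, partition $\R^d$ into cubes $Q$ of diameter $\rho$. Let $a_{i,Q}$ be the number of points of the $i$th grid in $Q$. The number of close pairs in $X_\ell$ is at most
\[
C\sum_Q\Big(\sum_ia_{i,Q}\Big)^2\le C\sum_i\sum_Qa_{i,Q}^2 ,
\]
and each inner sum on the right is at most the number of close pairs in one grid.
\end{proof}

\end{document}
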